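# Minimax Regression under Higher-Order Latent Confounding via Cluster Expansions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a treatment effect can be estimated from an $m$-way array that is confounded by an unknown Hölder function of unobserved variables attached to $r$-tuples of indices. For all $1\le r<m$ and all smoothness levels but one, we find the minimax rate up to constants. At the remaining level the gap is at most $(\log n)^{1/4}$. The parametric rate is attainable if and only if $2r<m$ and the smoothness per latent dimension exceeds $m/(4(m-r))$. We also find the minimax separation for testing whether a random hypergraph has latent structure.

## 1 Introduction

Let $(X_j,Y_j)$, $j\in\{1,\dots,n\}^m$, be treatments and outcomes recorded for every combination of $m$ indices. The indices might be user, item and context in a recommender system, or exporter, importer and year in trade data. Unobserved characteristics usually influence both $X_j$ and $Y_j$. Each characteristic is shared by many entries, so one may hope to adjust for it without observing it. We ask how well this can be done when its influence is only known to be smooth.

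Most of the literature treats two-way arrays. Low-rank confounding was studied by Bai (2009) and, with weak factors, by Armstrong et al. (2022). For an unknown smooth function of row and column variables, Freeman and Weidner (2023) and Zeleneev (2026) obtained convergence rates, and Athey and Imbens (2025) proved identification. Beyhum and Mugnier (2024) reached the parametric rate when row and column averages determine the latent variables. Freeman and Kristensen (2026) reached it under conditions on first-step estimators. For more than two indices, Freeman (2022) treated confounders of low tensor rank.

These works attach a latent variable to each single index, which can be too restrictive. Consider exporter $a$, importer $b$ and year $t$. Gravity models of trade include additive effects for the pairs $ab$, $at$ and $bt$ (Weidner and Zylkin, 2021). Suppose instead that these effects interact, so that treatment and outcome both contain a product $\sigma_{ab}\sigma_{at}\sigma_{bt}$ of independent random signs. Additive effects remove a vanishing fraction of this term. Its averages along each axis are close to zero, and any two exporters are almost uncorrelated. Nevertheless, it biases the regression by a constant. The Aldous–Hoover theorem shows that variables attached to tuples are a general feature of exchangeable arrays (Aldous, 1981).

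In this work we allow a latent vector for every $r$-tuple of indices, and we find the minimax rate for the regression coefficient. Write $N=n^m$, and let $s$ be the Hölder exponent divided by the total latent dimension. Then root-$N$ estimation is possible exactly when
$$2r<m\qquad\text{and}\qquad s>\frac{m}{4(m-r)}.$$
No rank or injectivity condition is needed. For $2r<m$, this threshold lies strictly between two familiar ones. The threshold for observed covariates is $1/4$ (Robins et al., 2009), while the usual product-rate condition of double machine learning (Chernozhukov et al., 2018) requires $s>1/2$. To our knowledge, no minimax rate was known for $m\ge3$, and no rate of any kind was known for nonparametric confounding of order $r\ge2$.

Our estimator minimizes a quadratic loss over all latent configurations and is analyzed by a union bound. This technique is due to Gao et al. (2015) and Klopp et al. (2017) for graphons, and to Balasubramanian (2021) for hypergraphons with $r=1$. We combine it with the removal of diagonal bias from quadratic forms (Bickel and Ritov, 1988; Kline et al., 2020). A multiscale construction keeps the corrected form positive semidefinite for every design.

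The lower bound is the harder part. It uses a mixture of the kind in Robins et al. (2009) and a conditioned second moment, as in Banks et al. (2016). For $r\ge2$, the overlap of two latent configurations does not factor over the axes. We therefore expand the second moment into connected clusters, in the manner of polymer models (Kotecký and Preiss, 1986). Measuring a cluster by a matching number, rather than by its size, gives the exact logarithmic factors.

### 1.1 Notations

We write $[n]=\{1,\dots,n\}$, $J=[n]^m$ and $N=n^m$, and call the elements of $J$ *entries*. For $A\subseteq[m]$, $j_A$ is the restriction of $j$ to the coordinates in $A$. We use $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The parameters $m,r,d,\alpha,B$ below are fixed. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on these parameters. Throughout, $n$ is sufficiently large, and
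$$H=n^r\log n,\qquad L_0=\lceil\log^2 n\rceil .$$

## 2 Block Arrays and Higher-Order Confounding

Fix integers $1\le r<m$. Let $\mathcal A$ be the collection of $r$-element subsets of $[m]$, and put $q=\binom mr$ and $p=n^{m-r}$.

### 2.1 Block Arrays

**Definition 1 (Faces).** A *face* of type $A\in\mathcal A$ is a pair $e=(A,x)$ with $x\in[n]^A$. The faces of an entry $j$ are the pairs $(A,j_A)$, $A\in\mathcal A$. The faces of a set of entries are the faces of its members.

There are $qn^r$ faces. Each entry has $q$ faces, and each face belongs to $p$ entries. Two distinct entries differ in their face of at least one type.

**Definition 2 (Block array).** Give every face a label $z_e\in[k]$ and a sign $\sigma_e\in\{\pm1\}$, and let $Q:[k]^{\mathcal A}\to\{\pm1\}$. Write $z_j=(z_{(A,j_A)})_{A\in\mathcal A}$. The associated *$k$-block array* is
$$\xi_j=Q(z_j)\prod_{A\in\mathcal A}\sigma_{(A,j_A)} .$$
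The sets $\{j:z_j=x\}$, $x\in[k]^{\mathcal A}$, are the *cells* of $z$.

Block arrays will be the hard instances of the following model.

### 2.2 The Class of Smooth Order-$r$ Models

Every face carries an unknown vector $u_e\in[0,1]^d$. Put
$$u_j=(u_{(A,j_A)})_{A\in\mathcal A}\in[0,1]^D,\qquad D=qd .$$
Fix $\alpha>0$ and $B\ge3$, and let $\ell=\lceil\alpha\rceil-1$. The Hölder ball $\mathcal H$ consists of the functions on $[0,1]^D$ whose partial derivatives of order at most $\ell$ are bounded by $B$, and whose derivatives of order $\ell$ are $(\alpha-\ell)$-Hölder with constant $B$.

**Definition 3.** The class $\mathcal P_n$ consists of the laws under which the pairs $(X_j,Y_j)$ are independent and the following conditions hold.

1. $\mathbb EX_j=f(u_j)$ and $\mathbb EY_j=g(u_j)$ for some $f,g\in\mathcal H$ and some $(u_e)$.
2. The residuals $U_j=X_j-\mathbb EX_j$ and $V_j=Y_j-\mathbb EY_j$ satisfy $\mathbb Ee^{U_j^2/B^2}\le2$ and $\mathbb Ee^{V_j^2/B^2}\le2$.
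3. $\sum_j\mathbb EU_j^2\ge N/B$.

The parameter of interest is
$$\beta=\frac{\sum_j\mathbb EU_jV_j}{\sum_j\mathbb EU_j^2},$$
which satisfies $|\beta|\le B^2$. In the partially linear model $\mathbb E[Y_j\mid X_j]=\beta X_j+h(u_j)$, it is the slope. For a binary treatment that is unconfounded given the latent variables, it is the variance-weighted average treatment effect. The noise may be arbitrarily heteroskedastic. Latent variables of order below $r$ are covered by absorbing them into the $u_e$.

## 3 Estimator and Main Results

Put $s=\alpha/D$, $s_0=\frac{m-r}{4m}$ and $s_1=\frac{m-r}{2r}$, and define
$$
\varepsilon_n=\begin{cases}
\dfrac{\log n}{n^{m-r}}, & s\ge s_1,\\[2mm]
\Big(\dfrac{\log n}{n^{2m-r}}\Big)^{\frac{2s}{4s+1}}, & s_0\le s<s_1,\\[2mm]
n^{-2ms}, & s<s_0 .
\end{cases}
$$
Let $\varepsilon_n'=\varepsilon_n$ if $s\ne s_0$, and let $\varepsilon_n'=n^{-2ms}$ if $s=s_0$. In the latter case, $\varepsilon_n/\varepsilon_n'\le(\log n)^{1/4}$. With $K_*=(N^2/H)^{1/(4s+1)}$, comparing exponents gives
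$$K_*^{-2s}=\frac{\sqrt{K_*H}}{N},\qquad \varepsilon_n\asymp\max\Big\{\frac HN,\ K_*^{-2s},\ N^{-2s}\Big\}.\tag{1}$$

We first associate a matrix with any points $x=(x_j)_{j\in J}$ in $[0,1]^D$. Let $T$ be the largest integer such that $K:=2^{TD}\le\min\{N,K_*\}$. For $0\le i\le T$, let $\mathcal V_i\subseteq\mathbb R^J$ consist of the vectors $(\phi(x_j))_j$, where $\phi$ is a polynomial of degree at most $\ell$ on each dyadic cube of side $2^{-i}$.

Start with $W_T=I$. For $i=T,\dots,0$, let $P_i$ be the orthogonal projection onto $W_i^{1/2}\mathcal V_i$, and set
$$M_i=W_i^{1/2}(I-P_i)W_i^{1/2},\qquad W_{i-1}=W_i\operatorname{diag}(P_i).$$
Finally, let $M(x)=\sum_{i=0}^TM_i+W_{-1}$. In words, the diagonal weight lost by fitting at one scale is passed to the next coarser scale.

Let $\Gamma\subset[0,1]^d$ be a grid with $n^{O(1)}$ points and mesh at most $N^{-1/\min\{\alpha,1\}}$. Let $\mathcal M$ be the set of matrices $M((\tilde u_j)_j)$, where each $\tilde u_e$ ranges over $\Gamma$. Then $\log|\mathcal M|\le CH$. Viewing $X$ and $Y$ as vectors in $\mathbb R^J$, we define
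$$
\begin{aligned}
\textbf{Step 1:}\quad&\hat M\in\operatorname*{argmin}_{M\in\mathcal M}\ \big(X^\top MX+Y^\top MY\big),\\
\textbf{Step 2:}\quad&\hat\beta=\frac{X^\top\hat MY}{X^\top\hat MX}.
\end{aligned}
$$
We truncate $\hat\beta$ to $[-2B^2,2B^2]$, and set it to zero if the denominator vanishes.

**Theorem 1 (Main Result).** *For all $1\le r<m$, $d\ge1$ and $\alpha>0$,*
$$\sup_{\mathcal P_n}\mathbb E|\hat\beta-\beta|\le C\big(N^{-1/2}+\varepsilon_n\big),\qquad
\inf_{\tilde\beta}\sup_{\mathcal P_n}\mathbb E|\tilde\beta-\beta|\ge c\big(N^{-1/2}+\varepsilon_n'\big).$$
*The infimum is over all estimators. The lower bound already holds for partially linear models with $X_j,Y_j\in\{\pm1\}$.*

*Proof of Theorem 1.* The upper bound rests on two lemmas.

**Lemma 1 (Approximation Error).** *For any points $x$, the matrix $M=M(x)$ is positive semidefinite with unit diagonal, $\|M\|\le C$ and $\|M-I\|_F\le C\sqrt K$. For every $f\in\mathcal H$, the vector $\mathbf f=(f(x_j))_j$ satisfies*
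$$\mathbf f^\top M\mathbf f\le C(NK^{-2s}+\log n).$$

**Lemma 2 (Estimation Error).** *Under conditions 1 and 2 of Definition 3, with probability at least $1-e^{-H}$,*
$$|X^\top\hat MY-U^\top V|+\big|X^\top\hat MX-\|U\|^2\big|\le CN\varepsilon_n .$$

By Chebyshev's inequality, $\|U\|^2\ge N/(2B)$ with probability $1-O(1/N)$. When this event and the event of Lemma 2 both hold, the untruncated estimator satisfies
$$\hat\beta-\beta=\frac{U^\top(V-\beta U)+O(N\varepsilon_n)}{\|U\|^2+O(N\varepsilon_n)}.\tag{2}$$
The variable $U^\top(V-\beta U)$ has mean zero and variance $O(N)$. Truncation cannot increase the error, and the complementary event contributes $O(1/N)$ to the risk. This proves the upper bound.

For the lower bound, let $\xi$ be a random sign array. Write $\xi_S=\prod_{j\in S}\xi_j$ and
$$F(\gamma)=\sum_{S\subseteq J}\gamma^{|S|}(\mathbb E\xi_S)^2 .$$

**Lemma 3 (Undetectable Confounding).** *There are $\gamma\asymp\varepsilon_n'$ and a random block array $\xi$, whose signs $\sigma_e$ are i.i.d. uniform and independent of $(z,Q)$, with the following properties.*

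1. *For $0\le\delta\le\sqrt\gamma$, every realization of $\delta\xi$ equals $(f(u_j))_j$ for some $f\in\mathcal H$ and some $(u_e)$.*
2. *$F(\gamma)\to1$.*

Put $\delta^2=\gamma/2$. Under $P_0$, let the pairs be i.i.d. on $\{\pm1\}^2$ with mass function $(1+\delta^2xy)/4$. Then $f=g=0$ and $\mathbb E[Y_j\mid X_j]=\delta^2X_j$, so $\beta=\delta^2$. Under $P_\xi$, let $X_j$ and $Y_j$ be independent signs with mean $\delta\xi_j$, so $\beta=0$. All these laws are partially linear models in $\mathcal P_n$.

The likelihood ratio is
$$\frac{dP_\xi}{dP_0}=\prod_j(1+\xi_j\psi_j),\qquad \psi_j=\frac{\delta(X_j+Y_j)}{1+\delta^2X_jY_j}.$$
Under $P_0$, the $\psi_j$ are independent and centered, with variance $2\delta^2/(1+\delta^2)\le\gamma$. Hence the mixture $\bar P=\mathbb E_\xi P_\xi$ satisfies
$$\mathbb E_0\Big(\frac{d\bar P}{dP_0}\Big)^2=\mathbb E_0\Big(\sum_S\mathbb E\xi_S\prod_{j\in S}\psi_j\Big)^2\le F(\gamma)\to1.\tag{3}$$
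It follows that $\mathrm{TV}(\bar P,P_0)\to0$. The risks of any estimator under $P_0$ and $\bar P$ sum to at least $\delta^2(1-\mathrm{TV}(\bar P,P_0))$, which gives the term $c\varepsilon_n'$.

For the term $cN^{-1/2}$, compare the laws $P_0$ with $\delta^2=0$ and with $\delta^2=N^{-1/2}$. Their $\chi^2$-divergence is $(1+1/N)^N-1<2$, so their total variation distance is at most $1/\sqrt2$. The three lemmas are proved in Appendix A. ∎

**Corollary 1.** *The minimax risk is $O(N^{-1/2})$ if and only if $2r<m$ and $s>\frac{m}{4(m-r)}$. In that case, uniformly over $\mathcal P_n$,*
$$\hat\beta=\frac{U^\top V}{\|U\|^2}+o_P(N^{-1/2}).$$

*Proof.* In (1), the term $H/N$ is $O(N^{-1/2})$ exactly when $2r<m$. The term $K_*^{-2s}$ is $O(N^{-1/2})$ exactly when $s>m/(4(m-r))$. In both cases the logarithm excludes equality. If both conditions hold, all three terms are $o(N^{-1/2})$, and (2) gives the expansion. At $s=s_0$ the second condition fails, and $\varepsilon_n'=n^{-(m-r)/2}\gg N^{-1/2}$. ∎

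**Remark 1.** Above the threshold, $\hat\beta$ is equivalent to least squares on the true residuals, which requires knowing $f$, $g$ and all the latent variables. By Lyapunov's theorem, $\hat\beta$ is then asymptotically normal whenever $N^{-1}\operatorname{Var}(U^\top(V-\beta U))$ is bounded away from zero.

**Remark 2.** Take $m=3$ and $d=1$. For $r=1$, root-$N$ estimation is possible exactly when $\alpha>9/8$. For $r=2$, the nonparametric gravity model, it is never possible. The minimax rate is then
$$\frac{\log n}{n}\ \ (\alpha\ge\tfrac34),\qquad \Big(\frac{\log n}{n^4}\Big)^{\frac{2\alpha}{4\alpha+3}}\ \ (\tfrac14<\alpha<\tfrac34),\qquad n^{-2\alpha}\ \ (\alpha<\tfrac14).$$

## 4 Application to Testing for Structure in Hypergraphs

Let $X\in\{\pm1\}^J$ record the presence or absence of each hyperedge in an $m$-partite $m$-uniform hypergraph. Suppose that the entries are independent, with $\mathbb EX_j=f(u_j)$ for some $f\in\mathcal H$. Using a bar for the average over $J$, put
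$$\Lambda=\frac1N\sum_j\big(f(u_j)-\bar f\big)^2 .$$
The hypothesis $\Lambda=0$ is the Erdős–Rényi model with unknown density. Jin et al. (2021) and Yuan et al. (2022) studied tests against vertex communities. The next theorem treats nonparametric alternatives of every order.

**Theorem 2.** *There is a test of $\Lambda=0$ against $\Lambda\ge C\varepsilon_n$ whose two worst-case error probabilities tend to zero. For every test of $\Lambda=0$ against $\Lambda\ge c\varepsilon_n'$, they sum to at least $1-o(1)$.*

*Proof.* Run Step 1 with $Y=0$, and let $N\hat\Lambda=\|X-\bar X\mathbf 1\|^2-X^\top\hat MX$. On the event of Lemma 2,
$$N\hat\Lambda=N\Lambda+2\sum_j(f(u_j)-\bar f)U_j-N\bar U^2+O(N\varepsilon_n).$$
By Theorem 3 in Appendix B, the two middle terms have total absolute value at most $N\Lambda/2+CH$, with probability $1-O(e^{-H})$. Hence $|\hat\Lambda-\Lambda|\le\Lambda/2+C_1\varepsilon_n$ for a constant $C_1$. The test that rejects when $\hat\Lambda>C_1\varepsilon_n$ succeeds against $\Lambda\ge5C_1\varepsilon_n$.

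Conversely, take $\mathbb E[X_j\mid\xi]=\sqrt\gamma\,\xi_j$, with $\xi$ as in Lemma 3. As in (3), the mixture has $\chi^2$-divergence $F(\gamma)-1=o(1)$ from the uniform law. The random signs make distinct entries of $\xi$ uncorrelated, so $\mathbb E\bar\xi^2=1/N$. Thus $\Lambda=\gamma(1-\bar\xi^2)\ge\gamma/2$ with probability at least $1-2/N$. ∎

## 5 Discussion

We found the minimax rates for regression and for testing under smooth latent structure of any order. Several questions remain open.

**Computation:** Step 1 is an exhaustive search, and there is evidence that root-$N$ estimation is computationally hard. Remark 3 in Appendix A gives, for every $(m,r,d,\alpha)$, hypotheses whose effects differ by polynomially more than $N^{-1/2}$ and whose likelihood ratio of degree $L_0$ has norm $1+o(1)$. This is the low-degree criterion described by Kunisky et al. (2019). It does not prove hardness for all algorithms.

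**The critical smoothness:** At $s=s_0$, our bounds differ by a factor of at most $(\log n)^{1/4}$. We do not know the exact rate there.

**Other estimands:** The lower bound uses a binary treatment with a constant effect, so it also applies to the unweighted average treatment effect. We have not proved a matching upper bound for that quantity when effects are heterogeneous.

## Appendix A: Proofs for Section 3

*Proof of Lemma 1.* Let $d_0=\binom{\ell+D}{D}$. The projection $P_i$ is block diagonal, with one block of rank at most $d_0$ for each dyadic cube. By induction, the $W_i$ are diagonal, $0\preceq W_i\preceq I$, and
$$\operatorname{tr}W_{i-1}\le\operatorname{tr}P_i\le d_02^{iD}.$$
Each $M_i$ is positive semidefinite, and $\operatorname{diag}(M_i)=W_i-W_{i-1}$. The sum telescopes, so $M$ has unit diagonal. The matrix $M-I$ is the off-diagonal part of $-\sum_iW_i^{1/2}P_iW_i^{1/2}$. Therefore
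$$\|M-I\|_F\le\sum_{i=0}^T(d_02^{iD})^{1/2}\le C\sqrt K .$$

For the operator norm, let $P$ be one block of $P_i$ and let $\Pi=I-P$. At most $2d_0$ indices have $P_{jj}>1/2$. Split a vector as $y=y'+y''$, with $y'$ supported on these indices and $y''$ on the others. By Cauchy–Schwarz,
$$y^\top\Pi y\le2y'^\top\Pi y'+2\|y''\|^2\le4d_0\sum_j\Pi_{jj}y_j^2 .$$
Thus $M_i\preceq4d_0\operatorname{diag}(M_i)$, and summing gives $M\preceq4d_0I$.

By Taylor's theorem, some $v\in\mathcal V_i$ has $\|\mathbf f-v\|_\infty\le C2^{-i\alpha}$. Since $M_iv=0$ and $M_i\preceq W_i$, we get $\mathbf f^\top M_i\mathbf f\le C2^{-2i\alpha}\operatorname{tr}W_i$. Using $K\le N$,
$$\mathbf f^\top M\mathbf f\le CN2^{-2T\alpha}+C\sum_{i<T}2^{i(D-2\alpha)}+d_0B^2\le C(NK^{-2s}+\log n).\qquad∎$$

*Proof of Lemma 2.* Let $\mathbf f=\mathbb EX$, $\mathbf g=\mathbb EY$ and $R(M)=\mathbf f^\top M\mathbf f+\mathbf g^\top M\mathbf g$. Put
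$$\Delta=NK^{-2s}+\sqrt{KH}+H .$$
By (1) and the choice of $K$, we have $\Delta\le CN\varepsilon_n$. Rounding the $u_e$ to $\Gamma$ changes each coordinate of $\mathbf f$ and $\mathbf g$ by $O(1/N)$. Hence Lemma 1 gives some $M_*\in\mathcal M$ with $R(M_*)\le C\Delta$.

Apply Theorem 3 to $U$, $V$ and $U+V$, and take a union bound over $\mathcal M$. With probability at least $1-e^{-H}$, for all $M\in\mathcal M$, $Z,Z'\in\{U,V\}$ and $\phi\in\{\mathbf f,\mathbf g\}$,
$$|Z^\top(M-I)Z'|\le C\Delta,\qquad |\phi^\top MZ|\le C\|M\phi\|\sqrt H\le\tfrac14\phi^\top M\phi+C\Delta .\tag{4}$$
The last inequality uses $\|M\phi\|^2\le\|M\|\,\phi^\top M\phi$. On this event,
$$\tfrac12R(M)-C\Delta\le X^\top MX+Y^\top MY-\|U\|^2-\|V\|^2\le\tfrac32R(M)+C\Delta .$$
Comparing $\hat M$ with $M_*$ gives $R(\hat M)\le C\Delta$. Positive semidefiniteness gives $|\mathbf f^\top\hat M\mathbf g|\le R(\hat M)/2$. The lemma follows by expanding $X^\top\hat MY$ and $X^\top\hat MX$ and applying (4). ∎

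*Proof of Lemma 3.* Call $S\subseteq J$ *even* if every face belongs to an even number of its entries. Because of the random signs, $\mathbb E\xi_S=0$ unless $S$ is even. Let
$$v(S)=\sum_{l=1}^m|\{j_l:j\in S\}|$$
be the number of coordinate values used by $S$. By Lemma 4, property 1 holds whenever $\gamma\le c_0k^{-2\alpha/d}$.

We will also use a simple fact about i.i.d. uniform labels:

$(\ast)$ A system of equations $z_e=z_{e'}$, with $e\ne e'$, that involves at least $h$ faces holds with probability at most $k^{-h/2}$.

Indeed, a connected component of the system with $x\ge2$ faces holds with probability $k^{-(x-1)}\le k^{-x/2}$.

**Case 1: $s\le s_0$.** Let $q'=\binom{m-1}{r-1}$. Write each $j_l-1$ with $q'$ digits in base $\lceil n^{1/q'}\rceil$, and assign one digit position to each $A\in\mathcal A$ containing $l$. Label a face by the $r$ digits assigned to it. Then $j\mapsto z_j$ is injective, and $k^q\asymp N$ because $rq=mq'$.

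For uniformly random $Q$, the $\xi_j$ are i.i.d. uniform, so $F\equiv1$. We take $\gamma=c_0k^{-2\alpha/d}\asymp N^{-2s}$.

**Case 2: $s\ge s_1$.** Let $a=d/(4\alpha)$, $k=\lceil n^a\rceil$ and $\gamma=c(\log n)/p$, with $c$ small. Property 1 holds because $k^{-2\alpha/d}\asymp n^{-1/2}$. The labels are i.i.d. uniform.

Fix $A_0\in\mathcal A$. View $Q$ as a $k\times k^{q-1}$ matrix whose row index is the label of type $A_0$. We fix a $Q$ such that the entrywise product of any nonempty set of at most $2L_0$ columns has average at most $k^{-1/4}$ in absolute value. Such a $Q$ exists: by Hoeffding's inequality, a random $Q$ fails with probability at most $2k^{2qL_0}e^{-\sqrt k/2}=o(1)$.

*Control of the moments.* Let $\nu=\nu(S)$ be the largest number of pairwise face-disjoint entries in $S$. We claim that
$$(\mathbb E\xi_S)^2\le2^{|S|}k^{-\nu(S)/5}.\tag{5}$$
If $|S|>L_0\nu$, the right side exceeds one. Otherwise, take $\nu$ face-disjoint entries of $S$. At least half of them have an $A_0$-face that belongs to at most $2L_0$ entries of $S$. Let $I$ be the set of these entries.

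Call $j\in I$ *blocked* if another $j'\in S$ with the same $A_0$-face has $z_{j'}=z_j$. This event does not depend on the labels of type $A_0$. Each such equality contains an equation between a face of $j$ and a different face. By $(\ast)$ and a union bound over the $j'$, all members of a given $I'\subseteq I$ are blocked with probability at most $(2L_0k^{-1/2})^{|I'|}$.

Condition on all labels not of type $A_0$. The conditional expectation of $\prod_{j\in S}Q(z_j)$ factors over the faces of type $A_0$, and each factor is at most one in absolute value. If $j\in I$ is not blocked, its column occurs exactly once in its factor, so that factor is at most $k^{-1/4}$ in absolute value. Summing over the possible sets of blocked entries gives
$$|\mathbb E\xi_S|\le(2L_0k^{-1/2}+k^{-1/4})^{|I|}\le k^{-\nu/10}.$$
This proves (5).

Join two entries if they share a face. Since $Q$ is fixed, $\mathbb E\xi_S$ factors over the connected components of $S$. Hence
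$$\log F(\gamma)\le\sum_{S\ne\emptyset\ \text{connected, even}}(2\gamma)^{|S|}k^{-\nu(S)/5}.$$

*Control of the large sets.* Apply Lemma 6 with single entries as tiles, weight $4\gamma$ and $\eta=a/5$. Its hypothesis holds for small $c$, because $\gamma p=c\log n$. Thus the sets with $|S|>L_0$ contribute at most $2^{-L_0}N=o(1)$.

*Control of the small sets.* There is a constant $\eta\in(0,1/2]$ such that every even set of size $L$ satisfies
$$n^{v(S)}k^{-\nu(S)/5}\le n^{(\min\{m/2,\ m-r\}-\eta)L}.\tag{6}$$
For $r\ge2$, this follows from Lemma 5(b), since $m/2^r<\min\{m/2,m-r\}$.

For $r=1$, put $x=mL/2-v(S)\ge0$. Every entry of $S$ has a face among the $m\nu$ faces of a largest face-disjoint family. Lemma 5(c) then gives $x+m\nu\ge L/2$, so (6) holds with $\eta=\frac12\min\{1,a/(5m)\}$.

By (6) and Lemma 5(a), the sets with $|S|\le L_0$ contribute $o(1)$. Therefore $F(\gamma)\to1$.

**Case 3: $s_0<s<s_1$.** Let $k=\lfloor K_*^{1/q}\rfloor$. Within this case, write $K=k^q$ for the number of cells. There is a constant $\epsilon>0$ such that
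$$n^{r+\epsilon}\le K\le n^{m-\epsilon}.$$
Take $\gamma=c\sqrt{KH}/N$ with $c$ small. By (1), $\gamma\asymp\varepsilon_n$ and $\gamma\le cK^{-2s}=ck^{-2\alpha/d}$, which gives property 1.

Let $\mathcal G$ be the set of labelings in which every cell has at most $b=3N/K$ entries. By Lemma 7, i.i.d. uniform labels lie in $\mathcal G$ with probability $1-o(1)$. Take $z$ uniform on $\mathcal G$, and take $Q$ uniform and independent of $z$. Note that
$$\gamma^2pb=3c^2\log n,\qquad \gamma b=3c\sqrt{H/K}\le n^{-\epsilon/3}.\tag{7}$$

*The expansion.* Call $S$ *balanced* for $z$ if it meets every cell of $z$ in an even number of entries. The average of $\prod_{j\in S}Q(z_j)$ over $Q$ is the indicator of this property. From now on, let $z$ and $z'$ be independent unconditioned uniform labelings. Then
$$\mathbb P(z\in\mathcal G)^2F(\gamma)=\mathbb E\Big[\mathbf 1\{z,z'\in\mathcal G\}\sum_{\substack{S\text{ even,}\\ \text{balanced for }z\text{ and }z'}}\gamma^{|S|}\Big].$$

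A *ring* is a sequence $(j^1,\dots,j^{2h})$ of distinct entries, with $h\ge1$. It *fits* $z$ if $z_{j^{2i-1}}=z_{j^{2i}}$ for all $i$. It *fits* $z'$ if $z'_{j^{2i}}=z'_{j^{2i+1}}$ for all $i$, where $j^{2h+1}=j^1$.

A *cluster* $\mathcal C$ is a nonempty family of rings, with disjoint sets of entries, that is connected through shared faces and whose union is even. We write $|\mathcal C|$ for its number of entries. A cluster fits a labeling if all its rings do.

A set $S$ in the sum has a perfect matching within the cells of $z$, and another within the cells of $z'$. The union of the two matchings splits $S$ into rings that fit both labelings. These rings group into face-disjoint clusters. Therefore
$$\mathbb P(z\in\mathcal G)^2F(\gamma)\le\mathbb E\Big[\mathbf 1\{z,z'\in\mathcal G\}\sum_{\{\mathcal C_i\}}\prod_i\gamma^{|\mathcal C_i|}\mathbf 1\{\mathcal C_i\text{ fits }z\text{ and }z'\}\Big],\tag{8}$$
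where the sum is over all families of pairwise face-disjoint clusters.

As in Lemma 6, let $\nu$ be the largest number of face-disjoint rings of length two in a cluster. Let $y$ be the total length of its longer rings. Put $\theta=1/(4mq)$, and divide the clusters into three classes:

- Class I: $|\mathcal C|>L_0$ and $y\ge\theta\nu$.
- Class II: $|\mathcal C|>L_0$ and $y<\theta\nu$.
- Class III: $|\mathcal C|\le L_0$.

*Control of class I.* Fix $z,z'\in\mathcal G$, and take as tiles the rings that fit both. At most $2h\,pb^{2h-1}$ such rings of length $2h$ have a given face. To see this, choose a position in the ring and an entry with that face, and then go around the ring.

Give weight $w=(2\gamma)^2$ to rings of length two, and weight $w=(2\gamma n^{\epsilon/12})^{2h}$ to rings of length $2h\ge4$. By (7), and since $2h-2\ge h$ for $h\ge2$, the sum in the hypothesis of Lemma 6 is at most
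$$Cc^2\log n\,\Big(1+\sum_{h\ge2}hC^hn^{-\epsilon h/6}\Big)\le2Cc^2\log n .$$
Here $C$ does not depend on $c$. A cluster in class I has $y\ge\theta(\nu+y)/2$, and hence
$$\gamma^{|\mathcal C|}\le2^{-L_0}\,n^{-\epsilon\theta(\nu+y)/24}\prod_{\omega\in\mathcal C}w(\omega).$$
For small $c$, Lemma 6 gives
$$\sum_{\mathcal C\in\mathrm I}\gamma^{|\mathcal C|}\mathbf 1\{\mathcal C\text{ fits }z\text{ and }z'\}\le2^{-L_0}N.\tag{9}$$

*Control of class II.* Fix only $z\in\mathcal G$, and take as tiles the rings that fit $z$. Give weight $(2\gamma)^2$ to rings of length two, and weight $N^{-4h}$ to rings of length $2h\ge4$. At most $2pb$ tiles of length two have a given face, and there are at most $N^{2h}$ rings of length $2h$. So the sum in the hypothesis of Lemma 6 is at most $Cc^2\log n+o(1)$.

Face-disjoint rings of length two fit $z'$ independently, each with probability at most $1/k\le n^{-1/q}$. For a cluster in class II we have $N^{2y}\le n^{\nu/(2q)}$ and $y\le\nu$. Since $2\gamma\le1$,
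$$\gamma^{|\mathcal C|}\,\mathbb P(\mathcal C\text{ fits }z')\le2^{-L_0}N^{2y}n^{-\nu/q}\prod_{\omega\in\mathcal C}w(\omega)\le2^{-L_0}n^{-(\nu+y)/(4q)}\prod_{\omega\in\mathcal C}w(\omega).$$
For small $c$, Lemma 6 gives
$$\sum_{\mathcal C\in\mathrm{II}}\gamma^{|\mathcal C|}\mathbf 1\{\mathcal C\text{ fits }z\}\,\mathbb P(\mathcal C\text{ fits }z')\le2^{-L_0}N.\tag{10}$$

*Control of class III.* Let $S$ be even, with $|S|=L$ and $v(S)=v$, and let $\pi$ be a perfect matching of $S$. Let $\mathcal E_\pi$ be the set of faces that belong to exactly one entry of some pair in $\pi$. By $(\ast)$, the probability that every pair lies within a cell is at most $k^{-|\mathcal E_\pi|/2}$.

Put $\kappa=K/N\le n^{-\epsilon}$, so that $\gamma^2=c^2\kappa n^{r-m}\log n$. We claim that
$$n^vk^{-|\mathcal E_\pi|}(\kappa n^{r-m})^{L/2}\le\kappa^{L/4}.\tag{11}$$
If $r\ge2$ and $m\ge4$, then $m/2^r\le(m-r)/2$, and (11) follows from Lemma 5(b).

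The remaining cases are $r=1$ and $(m,r)=(3,2)$. In both, $q=m$ and $k=n\kappa^{1/m}$. Put $x=\max\{0,\,v-(m-r)L/2\}$. Lemma 5(b) gives $x\le L/2$. We also have $x\le|\mathcal E_\pi|$, for the following reasons.

- If $r=1$, every entry of $S$ has a face in $\mathcal E_\pi$, so Lemma 5(c) applies.
- If $(m,r)=(3,2)$, take $j\in S$ and a coordinate $l$. Choose $A$ containing $l$ and a coordinate in which $j$ differs from its partner. Then $(A,j_A)\in\mathcal E_\pi$. So every coordinate value of $S$ occurs in a face of $\mathcal E_\pi$, which gives $v\le2|\mathcal E_\pi|$. Hence $v-|\mathcal E_\pi|\le v/2\le3L/8$.

The left side of (11) is therefore at most
$$(n/k)^x\kappa^{L/2}\le\kappa^{L/2-L/(2m)}\le\kappa^{L/4},$$
which proves the claim.

At most $(2L)^L$ clusters have union $S$. Each has two matchings, and we apply (11) to the one with the smaller $|\mathcal E_\pi|$. Lemma 5(a) then gives
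$$\sum_{\mathcal C\in\mathrm{III}}\gamma^{|\mathcal C|}\,\mathbb P(\mathcal C\text{ fits }z)\,\mathbb P(\mathcal C\text{ fits }z')=o(1).\tag{12}$$

*Combining the bounds.* All terms in (8) are nonnegative. Removing one class from the sum therefore costs a factor of at most the exponential of the total weight of that class.

First remove class I, using (9). Next drop the condition $z'\in\mathcal G$ and average over $z'$. This average factors over the clusters in a family, because they are face-disjoint. Then remove class II, using (10). Finally, drop the condition $z\in\mathcal G$, average over $z$ in the same way, and apply (12). We obtain
$$\mathbb P(z\in\mathcal G)^2F(\gamma)\le\exp\big(2^{1-L_0}N+o(1)\big)\to1.$$
Since $F\ge1$, the proof is complete. ∎

**Remark 3.** The construction in Case 2 is valid for every $s$. Use it with $\gamma=n^{-m/2+\eta/2}$, where $\eta$ is as in (6). Property 1 still holds, because $\gamma\le n^{-3/4}$. By (5), (6) and Lemma 5(a),
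$$\sum_{|S|\le L_0}\gamma^{|S|}(\mathbb E\xi_S)^2=1+o(1).$$
By the expansion in (3), this bounds the squared norm of the projection of $d\bar P/dP_0$ onto polynomials of degree at most $L_0$. The effects under the two hypotheses differ by $\gamma/2=n^{\eta/2}N^{-1/2}/2$.

## Appendix B: Auxiliary Results

**Lemma 4.** *There is $c_0>0$ such that, if $\xi$ is a $k$-block array and $\delta^2\le c_0k^{-2\alpha/d}$, then $\delta\xi=(f(u_j))_j$ for some $f\in\mathcal H$ and some $(u_e)$.*

*Proof.* Partition $[0,1]^d$ into cubes of side $h=1/\lceil(2k)^{1/d}\rceil$. Map the $2k$ possible values of $(z_e,\sigma_e)$ to distinct cube centers, and let $u_e$ be the image of $(z_e,\sigma_e)$. Then $u_j$ is the center of a cube of side $h$ in $[0,1]^D$, and it determines $\xi_j$. Inside each such cube, place a rescaled copy of a fixed smooth, compactly supported bump, with value $\delta\xi_j$ at the center. The sum of the bumps has Hölder norm at most $C|\delta|h^{-\alpha}$. ∎

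**Lemma 5.**

*(a) Fix $\eta>0$. Suppose that $0\le w(S)\le n^{-v(S)-\eta|S|}(\log n)^{C|S|}$ whenever $1\le|S|\le L_0$. Then the sum of $w(S)$ over these sets tends to zero.*

*(b) If $S$ is even, then $v(S)\le m|S|/2^r$.*

*(c) Suppose that $r=1$, $S$ is even, and every entry of $S$ has a face in $\mathcal E$. Then $v(S)\le(m-1)|S|/2+|\mathcal E|$.*

*Proof.* (a) At most $L^{mL}n^v$ sets have $|S|=L$ and $v(S)=v$: choose the pattern of equalities in each coordinate, and then choose the values. The sum is thus at most
$$\sum_{L=1}^{L_0}mL\,\big(L_0^m(\log n)^Cn^{-\eta}\big)^L=o(1).$$

(b) Call a set of tuples *$t$-even* if every assignment of values to any $t$ coordinates is matched by an even number of its members. We show by induction that a nonempty $t$-even set has at least $2^{t+1}$ members. Such a set has even size, which settles $t=0$. For $t\ge1$, two of its members differ in some coordinate. The two corresponding slices are nonempty and $(t-1)$-even in the other coordinates, so each has at least $2^t$ members.

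Now every nonempty slice $\{j\in S:j_l=x\}$ of an even set is $(r-1)$-even in the other coordinates. It therefore has at least $2^r$ members, and each coordinate takes at most $|S|/2^r$ values.

(c) Here $S$ has exactly $v(S)$ faces. Each of them belongs to $\deg(e)\ge2$ entries of $S$. Keeping only the faces in $\mathcal E$ gives
$$\frac{m|S|}2-v(S)=\sum_{e\text{ a face of }S}\Big(\frac{\deg(e)}2-1\Big)\ge\frac{|S|}2-|\mathcal E|.\qquad∎$$

For the next lemma, consider a finite collection of objects called *tiles*. Each tile $\omega$ has a weight $w(\omega)\ge0$ and a nonempty set of $|\omega|$ entries. A tile is *short* if $|\omega|\le2$, and *long* otherwise. A nonempty family $\mathcal C$ of tiles is *connected* if the graph joining tiles with a common face is connected. Let $\nu(\mathcal C)$ be the largest number of pairwise face-disjoint short tiles in $\mathcal C$, and let $y(\mathcal C)$ be the total size of its long tiles.

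**Lemma 6.** *Fix $\eta>0$. Suppose that, for every face $e$,*
$$\sum_{\omega\text{ with face }e}2^{q|\omega|}w(\omega)\le\frac{\eta}{8q}\log n .$$
*Then, for $n\ge n_0(\eta,m)$,*
$$\sum_{\mathcal C\text{ connected}}n^{-\eta(\nu(\mathcal C)+y(\mathcal C))}\prod_{\omega\in\mathcal C}w(\omega)\le N .$$

*Proof.* Fix a connected family $\mathcal C$, and put $t=\nu(\mathcal C)+y(\mathcal C)\ge1$. Let $\mathcal E$ consist of the faces of its long tiles and of a largest face-disjoint family of its short tiles. Then $|\mathcal E|\le2qt$. By maximality, every tile of $\mathcal C$ has a face in $\mathcal E$.

The incidence graph between $\mathcal E$ and $\mathcal C$ thus has at most $|\mathcal E|$ components. If it has more than one, two tiles in different components share a face, and adding that face to $\mathcal E$ merges their components. We may therefore enlarge $\mathcal E$ to at most $4qt$ faces so that the incidence graph is connected.

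Now encode $\mathcal C$ by an exploration. Mark one face of $\mathcal E$. At each step, process the first marked face that has not yet been processed, in a fixed order. List all tiles of $\mathcal C$ that have this face and have not yet been listed. For each listed tile, record which of its faces lie in $\mathcal E$, and mark those faces. By connectedness, every tile is listed exactly once within $4qt$ steps.

The face $e$ processed at a step is determined by the earlier steps. The total weight of all possible records for that step is at most
$$\prod_{\omega\text{ with face }e}\big(1+2^{q|\omega|}w(\omega)\big)\le n^{\eta/(8q)}.$$
There are $qn^r$ choices of the first face. So the families with a given $t$ have total weight at most $qn^rn^{\eta t/2}$. Finally, $qn^r\sum_{t\ge1}n^{-\eta t/2}\le N$ for large $n$. ∎

**Lemma 7.** *Let the labels be i.i.d. uniform on $[k]$, with $K=k^q\le n^{m-\epsilon}$ for a fixed $\epsilon>0$. With probability $1-o(1)$, every cell has at most $3N/K$ entries.*

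*Proof.* Let $Z$ be the size of a given cell. Condition on the event that $h\le L_0$ given entries, possibly repeated, lie in this cell. This fixes only the labels of their faces.

Suppose that exactly $t$ coordinate values of an entry $j$ occur among the given entries. Then at most $\binom tr$ labels of $j$ are fixed. Since $\binom tr/q\le t/m$, we have $k^{\binom tr}\le K^{t/m}\le n^{t(1-\epsilon/m)}$. The conditional mean of $Z$ is therefore at most
$$\sum_{t=0}^m\binom mth^tn^{m-t}\frac{k^{\binom tr}}K\le\frac NK(1+L_0n^{-\epsilon/m})^m\le\frac{3N}{2K}.$$
By induction, $\mathbb EZ^{L_0}\le(3N/2K)^{L_0}$. Markov's inequality gives $\mathbb P(Z>3N/K)\le2^{-L_0}$, and a union bound over the $K$ cells finishes the proof. ∎

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013) and the standard sub-Gaussian tail bound in the following form.

**Theorem 3.** *Let $Z$ have independent centered coordinates with $\mathbb Ee^{Z_j^2/(2B)^2}\le2$. For every matrix $G$ with zero diagonal, every vector $a$ and every $x>0$,*
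$$\mathbb P\big(|Z^\top GZ|>C(\|G\|_F\sqrt x+\|G\|x)\big)\le2e^{-x},\qquad \mathbb P\big(|a^\top Z|>C\|a\|\sqrt x\big)\le2e^{-x}.$$
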